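# Bounded-Degree Networks on Which CSMA Has Exponential Delay for All Fixed Fugacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Glauber dynamics yields a distributed CSMA scheduler with one parameter, the fugacity, at each link. Jiang, Leconte, Ni, Srikant and Walrand proved that, on interference graphs of maximum degree $\Delta$, suitable fixed fugacities keep every mean queue length logarithmic in the number of links $n$ at loads below a fraction $1/\Delta$ of the capacity region. We show that this fraction cannot be raised above $\Delta^{-1/4+o(1)}$, even if only polynomial queues are required. For every $\epsilon>0$ and all large $\Delta$, we construct arbitrarily large graphs of maximum degree at most $\Delta$, with a load inside a fraction $\Delta^{-1/4+\epsilon}$ of the capacity region, on which every fixed fugacity vector leaves all but $\epsilon n$ links with mean queue length at least $e^{n/(2\Delta)}$. The fugacities may differ arbitrarily between links and may be chosen with full knowledge of the graph. No complexity assumption is used. The best exponent, which lies between $1/4$ and $1$, remains open.

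## I. Introduction

Interference prevents nearby wireless links from transmitting together, so a network must choose a conflict-free set of links in every time slot. Max-weight scheduling stabilizes every load in the capacity region [1], but it solves a hard global optimization problem in each slot. Carrier Sense Multiple Access (CSMA) is a distributed alternative. Its schedule is a Markov chain with a product-form stationary distribution [2], controlled by one *fugacity* per link, and these parameters can be tuned to stabilize any load in the capacity region [3], [4].

Stability alone gives no useful bound on delay. Jiang, Leconte, Ni, Srikant and Walrand [5] analyzed CSMA based on parallel Glauber dynamics (PGD-CSMA) on graphs of maximum degree $\Delta$. For loads in a fraction $\rho<1/\Delta$ of the capacity region, they proved that *there exist* fugacities under which every mean queue length is $O(\log n)$. Subramanian and Alanyali [6] later obtained bounds independent of $n$ at low load.

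We ask whether this fraction has to shrink as $\Delta$ grows. A converse to the theorem of [5] must rule out every fugacity vector. It is not enough to treat the vector that matches service rates to arrival rates. At low load, a designer can serve some links far more than they need and use them to steer the rest of the network. The designer has $n$ real parameters and chooses them after seeing the graph.

For every $\epsilon>0$ and all sufficiently large $\Delta$, we prove the following.

- There are graphs of maximum degree at most $\Delta$, each with a proper coloring, on which every product-form distribution has an exponentially small bottleneck in front of almost every color class. The exceptional classes depend on the fugacities (Theorem 1).
- At a uniform load inside a fraction $\Delta^{-1/4+\epsilon}$ of the capacity region of these graphs, PGD-CSMA with any fixed fugacities gives exponential mean queues at all but $\epsilon n$ links. If the fugacities serve the load, the mixing time is exponential as well (Theorem 2).
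- The same queue bound holds for every stationary scheduler that is independent of the arrivals, has a product-form distribution, and changes at most $n/\Delta$ links per slot (Theorem 3).

To our knowledge, no earlier result excludes polynomial queues for fixed-parameter CSMA on a fraction independent of $\Delta$. The hardness results of Shah, Tse and Tsitsiklis [7] rest on complexity assumptions and concern efficiently computable policies, so they do not cover fugacities computed offline with unlimited effort. Bouman, Borst and van Leeuwaarden [8] give delay lower bounds for arbitrary fixed activation rates on partite graphs (see also [9]). Those bounds become large in heavy traffic, or on complete partite graphs, whose degree grows with $n$. Our passage from a bottleneck to long queues follows the idea of their Proposition 5.1. On bounded-degree graphs, Dyer, Frieze and Jerrum [10] and Mossel, Weitz and Wormald [11] prove exponentially slow mixing when all vertices share one fugacity.

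The closest technique comes from the planted clique problem. Extending work of Jerrum [12], Chen, Mossel and Zadik [13] find a bottleneck at a prescribed overlap with the planted set, for weights that depend only on the size of a clique. We use the same kind of bottleneck. Here, however, the weights can single out any planted set, so no one of these bottlenecks works for all of them. We plant many sets and show that one fugacity vector cannot give access to more than a small fraction of them.

Section II describes the model. Section III states the bottleneck theorem, which is proved in Section IV. Section V derives the bounds on delay and mixing time, Section VI extends the delay bound to other schedulers, and Section VII concludes.

## II. CSMA Scheduling with Fixed Fugacities

We use the model of [5]. The vertices of the *interference graph* $G=(V,E)$ are the $n$ links. A *feasible schedule* is an independent set $\sigma\subseteq V$, which we identify with its indicator vector. Let $\Omega$ be the set of feasible schedules. A set $C$ *blocks* a link $v$ if $v$ has a neighbor in $C$.

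PGD-CSMA is specified by fugacities $\boldsymbol\lambda\in(0,\infty)^V$ and a probability distribution on independent sets, called *decision schedules*, under which each link has positive probability of being included. Slot $t$ proceeds as follows.

1. Draw a decision schedule $\mathbf m$, independently of the past.
2. Each $v\in\mathbf m$ that is not blocked by $\sigma(t-1)$ is made active with probability $\lambda_v/(1+\lambda_v)$, independently, and inactive otherwise. Blocked links of $\mathbf m$ stay inactive.
3. Links outside $\mathbf m$ keep their states.

The chain $\sigma(t)$ is irreducible, aperiodic and reversible [4], [5], with stationary distribution
$$
\pi(\sigma)=\frac{w(\sigma)}{\sum_{\sigma'\in\Omega}w(\sigma')},\qquad w(\sigma)=\prod_{v\in\sigma}\lambda_v. \tag{1}
$$
The service rate of link $v$ is $s_v=\pi(v\in\sigma)$. The mixing time $T_{mix}$ is the first time at which the variation distance from $\pi$ is at most $1/e$ for every initial schedule.

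The arrivals $A_v(t)$ are Bernoulli with mean $\nu_v$, independent over time and independent of the schedules. The queues obey
$$
Q_v(t+1)=[Q_v(t)+A_v(t+1)-\sigma_v(t+1)]_+ .
$$
We write $\bar Q_v=\liminf_{t\to\infty}\mathbb E Q_v(t)$, which may be infinite. Our lower bounds hold for every initial distribution, so they apply to the steady-state mean whenever a steady state exists.

The *capacity region* $\Lambda^o$ consists of the vectors $\boldsymbol\nu\ge0$ that are strictly smaller, in every coordinate, than some point of the convex hull of $\Omega$.

**Definition 1.** Let $\rho^*(\Delta)$ be the supremum of the numbers $\rho$ for which there is a polynomial $P$ with the following property. For every graph of maximum degree at most $\Delta$ and every $\boldsymbol\nu\in\rho\Lambda^o$, some fugacities and some decision-schedule distribution give $\bar Q_v\le P(n)$ at all links.

The fixed-parameter theorem of [5] gives $\rho^*(\Delta)\ge1/\Delta$.

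## III. Bottlenecks of Product-Form Distributions

### A. Definitions

Fix $\epsilon\in(0,1/8]$. Let $K$ be an integer that is large in terms of $\epsilon$, and put
$$
q=\lceil K^{3+8\epsilon}\rceil,\quad d=qK,\quad \ell=\lceil\ln K\rceil,\quad a=\ell^3,\quad y=\ell+1,\quad h=\lceil\epsilon\ell\rceil. \tag{2}
$$
Inequalities between these quantities are always asserted for sufficiently large $K$. For example,
$$
\ln d\le5\ell,\qquad y+h\le(1+2\epsilon)\ln K\le2\ell. \tag{3}
$$
A further integer $u$ tends to infinity with $\epsilon$ and $K$ fixed. "With high probability" refers to this limit.

**Definition 2.** The random graph $G^0$ has link set $V^0=[q]\times[K]\times[u]$. The first coordinate of a link is its *color* and the second is its *type*. Let $V^0_\phi$ be the set of links of color $\phi$. Links of the same color are never adjacent. Two links of different colors, with types $\psi$ and $\psi'$, are joined by an independent Poisson number of edges with mean $\kappa(\psi,\psi')/u$, where
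$$
\kappa(\psi,\psi')=\begin{cases}1,&\psi\ne\psi',\\ \ell^{-4},&\psi=\psi'.\end{cases}
$$
Parallel edges are then merged.

The color classes are large feasible schedules, so they make the capacity region large. The types supply many smaller schedules that compete with a partly active color class. A color and a type share only $u$ links.

### B. Bottlenecks for arbitrary fugacities

Our interference graph will be an induced subgraph of $G^0$. We write $V_\phi$ for its color classes and $N_\phi(\sigma)=|\sigma\cap V_\phi|$.

**Theorem 1.** *Let $K\ge K_0(\epsilon)$ and $u\ge u_0(\epsilon,K)$. There is a graph $G$ of maximum degree at most $2d$, with $du/2\le n\le du$ links partitioned into feasible schedules $V_1,\dots,V_q$ of size at most $Ku$, that has the following properties.*

*(i) If $\sigma\in\Omega$ and $N_\phi(\sigma)\ge au$, then $|\sigma\setminus V_\phi|<yu$.*

*(ii) If $\sigma\in\Omega$ and $N_\phi(\sigma)\le au$ for all $\phi$, then $|\sigma|<\ell^6u$.*

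*(iii) For every $\boldsymbol\lambda\in(0,\infty)^V$ there is a set $\mathcal E(\boldsymbol\lambda)$ of fewer than $q/\ell$ colors such that*
$$
\pi(N_\phi=k)\le2^{-u}\qquad\text{for all }\phi\notin\mathcal E(\boldsymbol\lambda)\text{ and }au\le k\le2au. \tag{4}
$$

We call the colors in $\mathcal E(\boldsymbol\lambda)$ *exceptional* and the others *ordinary*. By (i) and (ii), a large schedule consists almost entirely of one color. By (iii), the intermediate states through which an ordinary color takes over are exponentially rare.

**Remark 1.** Exceptions cannot be avoided. Given a color with $|V_\phi|>au$, use fugacity $au/(|V_\phi|-au)$ on $V_\phi$ and negligible fugacities elsewhere. Then $N_\phi$ is nearly binomial with mean $au$, and (4) fails for this color.

## IV. Proof of the Bottleneck Theorem

Consider a schedule with about $au$ links of color $\phi$. We keep the $hu$ of these links that have the largest fugacities, together with all links of other colors. We then try to replace the remaining links by links of a single type and large fugacity. If there are many ways to do so, the schedule is unlikely. Otherwise the links we kept block nearly all links of large fugacity, while sparing a substantial set of such links in $V_\phi$. The main step, Lemma 2, shows that this selective blocking is impossible for many colors at once.

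### A. Preliminaries

We use three standard estimates.

- For $3\le x\le N$, a set of size $Nu$ has at most $(eN/x)^{xu}\le N^{xu}$ subsets of size at most $xu$.
- A Poisson variable with mean at most $\mu$ is at least $2\mu$ with probability at most $e^{-\mu/3}$.
- If independent events have total probability at most $\mu$, then at least $k$ of them occur with probability at most $(e\mu/k)^k$.

The following first-moment lemma is proved in the Appendix.

**Lemma 1.** *With high probability, $G^0$ satisfies (i) and (ii) of Theorem 1, and also the following. Every set $W$ of links of one type with $|W|\ge\ell^6u$ contains at least $(|W|/4)^k/k!$ independent sets of size $k$, for each $k\le2au$.*

### B. A limit on selective blocking

Put
$$
M=\lfloor q/\ell^3\rfloor,\qquad R=K\ell^7 .
$$

**Definition 3.** A *ladder* is a sequence $(\phi_i,C_i,H_i)$, $1\le i\le M$, of distinct colors $\phi_i$ and sets of links $C_i,H_i$, such that:

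- **(L1)** $|C_i\cap V^0_{\phi_i}|\le hu$ and $|C_i\setminus V^0_{\phi_i}|\le yu$;
- **(L2)** the sets $H_i\subseteq V^0_{\phi_i}$ have a common size $f\ge hu$, and $C_i$ blocks no link of $H_i$;
- **(L3)** for every $j$, the set $C_j$ blocks all but at most $Rf$ links of $\bigcup_{i<j}H_i$.

This definition does not involve fugacities, which is why a single graph can handle all of them.

**Lemma 2.** *With high probability, $G^0$ contains no ladder.*

*Proof.* There are too many choices of the sets $C_i$ for a direct union bound. We first extract a short description from a ladder and then take a union bound over descriptions, in the spirit of the method of Kleitman and Winston [14].

Let $z$ be an auxiliary *test link*, independent of $G^0$. It has no color and a uniformly random type $\psi$. Given $\psi$, it sends an independent Poisson number of edges, with mean $\kappa(\psi,\psi')/u$, to every link of type $\psi'$. Write $\mathbb P_z$ for its law. The probability that given sets block $z$ depends on those sets only, and not on the edges of $G^0$.

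Suppose that a ladder exists.

*Step 1: sampling a few of the sets.* Include each $j\in[M]$ in a set $J$ independently with probability $p=1/(100R)$. Say that a link, or the test link, *passes $i$* if it is blocked by every $C_j$ with $j\in J$ and $j>i$. Define
$$
\alpha_i=\mathbb P_z(z\text{ passes }i\text{ and is not blocked by }C_i),
$$
and let $\beta_i$ be the fraction of links in $H_i$ that do not pass $i$.

Fix the edges of $z$, and let $i_1>i_2>\cdots$ be the indices $i$ for which $C_i$ does not block $z$. Then $z$ passes $i_k$ exactly when none of $i_1,\dots,i_{k-1}$ lies in $J$. This has probability $(1-p)^{k-1}$, so
$$
\mathbb E_J\sum_i\alpha_i\le1/p .
$$
By (L3), there are at most $MRf$ pairs $(v,j)$ such that $v\in H_i$ for some $i<j$ and $C_j$ does not block $v$. Hence
$$
\mathbb E_J\sum_i\beta_i\le pMR=M/100 .
$$
By three applications of Markov's inequality, we can fix $J$ so that
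$$
|J|\le4pM,\qquad\sum_i\alpha_i\le4/p,\qquad\sum_i\beta_i\le M/25 .
$$
Let $X=\bigcup_{j\in J}C_j$. By (3), $|X|\le8\ell pMu\le Mu/100$.

At most $M/10$ indices have $\alpha_i>40/(pM)$, at most $2M/25$ have $\beta_i>1/2$, and at most $M/100$ have $|X\cap V^0_{\phi_i}|>u$. Choose a set $I$ of $\lceil M/2\rceil$ indices of none of these kinds. For each $i\in I$,
$$
\alpha_i\le\frac{4000R}{M}\le K^{-2-7\epsilon}, \tag{5}
$$
and, since $f/2-u\ge hu/4$,
$$
\text{at least }hu/4\text{ links of }H_i\setminus X\text{ pass }i. \tag{6}
$$

*Step 2: shrinking the sets $C_i$.* Put $b=4/\epsilon$. Choose $\delta\in(0,1)$, depending only on $\epsilon$, such that
$$
(1-x)^{-b}\le1+(b+\tfrac12)x\qquad\text{for }0\le x\le\delta. \tag{7}
$$
Partition $V^0$ into *atoms*: two links lie in the same atom if they have the same type and belong to exactly the same sets $C_j$, $j\in J$. There are at most $K2^M$ atoms, a bound independent of $u$.

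Fix $i\in I$. For an atom $c$, put $p_c=|C_i\cap c|/|c|$, and call $c$ *dense* if $p_c>\delta$. Let $D_i$ be the part of $C_i$ that lies in dense atoms. The dense atoms have total size at most $2\ell u/\delta$. An atom not contained in $X$ consists of all links of one type outside $X$. It has at least $qu-|X|\ge qu/2$ links and so cannot be dense. Thus $D_i\subseteq X$.

Let $F_i$ be the event that $z$ passes $i$ and is not blocked by $D_i$. We claim that
$$
\mathbb P_z(F_i)\le2K^{-1-4\epsilon}. \tag{8}
$$
Condition on the type of $z$, on its edges to the dense atoms, and on the number $\xi_c$ of its edges to each other atom $c$. These data determine whether $F_i$ occurs, because each $C_j$ with $j\in J$ is a union of atoms. Given the data, the endpoints of the edges into non-dense atoms are independent and uniform within their atoms. The conditional probability that they all miss $C_i$ is therefore $e^{-Y}$, where
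$$
Y=-\sum_{c\text{ not dense}}\xi_c\ln(1-p_c).
$$
It follows that $\alpha_i=\mathbb E_z[\mathbf 1_{F_i}e^{-Y}]$.

Given the type of $z$, the $\xi_c$ are independent Poisson variables with means at most $|c|/u$. By (7) and (3),
$$
\mathbb E_ze^{bY}\le\exp\Big(\sum_{c\text{ not dense}}\frac{|c|}{u}\big((1-p_c)^{-b}-1\big)\Big)
\le\exp\Big((b+\tfrac12)\frac{|C_i|}{u}\Big)\le K^{b(1+2\epsilon)+1}.
$$
Markov's inequality gives $\mathbb P_z(Y>(1+3\epsilon)\ln K)\le K^{1-b\epsilon}=K^{-3}$. Consequently
$$
\mathbb P_z(F_i)\le K^{1+3\epsilon}\alpha_i+K^{-3},
$$
and (8) follows from (5).

*Step 3: counting descriptions.* A *description* consists of distinct colors $\phi_1,\dots,\phi_M$, index sets $I,J\subseteq[M]$, and sets of links $(C_j)_{j\in J}$ and $(D_i)_{i\in I}$. We define $X$, the atoms, passing, and the events $F_i$ from these data as above, and we require that:

- $|I|=\lceil M/2\rceil$, $|J|\le4pM$, and $|C_j|\le2\ell u$ for $j\in J$;
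- each $D_i$ is contained in $X$ and in a union of atoms of total size at most $2\ell u/\delta$;
- $|D_i\cap V^0_{\phi_i}|\le hu$ and (8) holds, for each $i\in I$.

None of these requirements involves the edges of $G^0$.

The number of choices for the colors, for $I$ and $J$, and for the atoms that may contain each $D_i$ is bounded by a constant $c_0$ independent of $u$. The sets $C_j$ can be chosen in at most $d^{8\ell pMu}\le e^{Mu}$ ways. Once its atoms are specified, each $D_i$ can be chosen in at most $2^{2\ell u/\delta}$ ways. The number of descriptions is therefore at most
$$
c_0\exp(3\ell Mu/\delta). \tag{9}
$$

*Step 4: the union bound.* Fix a description. For $i\in I$ and $v\in V^0_{\phi_i}\setminus X$, let $E_v$ be the event that, in $G^0$, the link $v$ passes $i$ and is not blocked by $D_i$. Call the description *realized* if, for every $i\in I$, at least $hu/4$ of these events occur. By (L2) and (6), the description extracted from a ladder is realized.

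The event $E_v$ depends only on the edges between $v$ and $X$. The links $v$ are distinct and lie outside $X$, so all the events $E_v$ are independent.

Condition $z$ to have the type of $v$. Its edges to $X\setminus V^0_{\phi_i}$ then have the same law as the edges from $v$ to $X$. Suppose that these edges satisfy the condition defining $E_v$, and that $z$ has no edge to $D_i\cap V^0_{\phi_i}$. Then $F_i$ occurs. The second condition is independent of the first and has probability at least $e^{-h}$. Hence
$$
\mathbb P(E_v)\le e^h\,\mathbb P_z(F_i\mid z\text{ has the type of }v).
$$
Each type has $u$ links in $V^0_{\phi_i}$, and $e^h\le e^2K^\epsilon$. By (8),
$$
\sum_{v\in V^0_{\phi_i}\setminus X}\mathbb P(E_v)\le e^hKu\,\mathbb P_z(F_i)\le K^{-2\epsilon}u .
$$
Since $h\ge4e$, the probability that at least $hu/4$ of these events occur is at most
$$
K^{-\epsilon hu/2}\le\exp(-\epsilon^2\ell^2u/3).
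$$
Multiplying over $i\in I$, the description is realized with probability at most $\exp(-\epsilon^2\ell^2Mu/6)$.

For $K$ so large that $\ell>18/(\delta\epsilon^2)$, the product of this bound with (9) tends to zero. With high probability no description is realized, and so no ladder exists. ∎

### C. Proof of Theorem 1

A link of $G^0$ has degree above $2d$ with probability at most $e^{-d/3}\le1/4$. With probability at least $1/2$, therefore, at most half of the links have degree above $2d$. For large $u$, fix an outcome for which this holds together with the conclusions of Lemmas 1 and 2. Delete the links of degree above $2d$ to obtain $G$. The conclusions of both lemmas pass to induced subgraphs, so only (iii) remains to be proved.

Fix $\boldsymbol\lambda$, and break all ties below by a fixed order on the links.

*Cores.* Let $\sigma\in\Omega$ have $N_\phi(\sigma)\ge au$. Its *$\phi$-core* $C$ consists of $\sigma\setminus V_\phi$ and the $hu$ links of $\sigma\cap V_\phi$ with the largest fugacities. By (i), $C$ satisfies the size bounds in (L1).

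We attach some data to the pair $(\phi,C)$. Let $\theta_0$ be the smallest fugacity in $C\cap V_\phi$. Let $U$ be the set of links of $V_\phi$ not blocked by $C$, and note that $U\supseteq C\cap V_\phi$. List the numbers $\min\{\lambda_v,\theta_0\}$, $v\in U$, as $x_1\ge x_2\ge\cdots$. Then $x_1=\dots=x_{hu}=\theta_0$.

Among the candidates $hu,2hu,4hu,\dots$ that do not exceed $|U|$, choose $f$ to maximize $fx_f$. Put $\theta=x_f$, and let $H\subseteq U$ consist of the links that give $x_1,\dots,x_f$. Every link of $H$ has fugacity at least $\theta$.

There are at most $2\ell-1$ candidates, since $|U|\le Ku$. The first $hu$ terms of the list sum to $hu\,x_{hu}\le f\theta$. For each candidate $f'$, the terms with index in $(f',2f']$ sum to at most $f'x_{f'}\le f\theta$. Thus
$$
\sum_{v\in U}\min\{\lambda_v,\theta_0\}\le2\ell f\theta. \tag{10}
$$

*Exceptional colors.* Call the core *selective* if it leaves fewer than $Rf$ links of fugacity at least $\theta$ unblocked in the whole of $G$. Let $\mathcal E(\boldsymbol\lambda)$ be the set of colors that have a selective core.

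Suppose that $|\mathcal E(\boldsymbol\lambda)|\ge q/\ell$, and choose one selective core for each such color. At least $q/(2\ell^2)\ge M$ of these cores have the same value of $f$. Take $M$ of them and number their data $(\phi_i,C_i,H_i,\theta_i)$ so that $\theta_1\ge\dots\ge\theta_M$. Conditions (L1) and (L2) hold by construction. For $i<j$, every link of $H_i$ has fugacity at least $\theta_j$, so the selectivity of $C_j$ gives (L3). This is a ladder, which is a contradiction. Hence $|\mathcal E(\boldsymbol\lambda)|<q/\ell$.

*Ordinary colors.* Fix $\phi\notin\mathcal E(\boldsymbol\lambda)$ and $k\in[au,2au]$, and put $r=k-hu$. For a $\phi$-core $C$, let $Z_C$ be the total weight of the schedules with $N_\phi=k$ and core $C$. Each such schedule adds to $C$ exactly $r$ links of $U$, all with fugacity at most $\theta_0$. By (10),
$$
Z_C\le w(C)\frac{(2\ell f\theta)^r}{r!}. \tag{11}
$$

Since $C$ is not selective, some type contains at least $Rf/K=\ell^7f$ links that have fugacity at least $\theta$ and are not blocked by $C$. After removing the at most $2\ell u$ links of $C$, we are left with a set $W$ of such links with $|W|\ge\ell^6f\ge\ell^6u$.

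For every independent set $S\subseteq W$ of size $r$, the schedule $C\cup S$ is feasible. By Lemma 1 and (11), these schedules have total weight at least
$$
w(C)\frac{(\ell^6f\theta/4)^r}{r!}\ge4^rZ_C .
$$
Each of them has at most $k+yu$ links, so it arises in this way from at most $2^{k+yu}$ cores. Summing over the cores gives
$$
\pi(N_\phi=k)=\frac{\sum_CZ_C}{\sum_{\sigma\in\Omega}w(\sigma)}\le2^{k+yu}4^{-r}=2^{-k+(y+2h)u}\le2^{-u}.
$$
This proves (iii). ∎

## V. Exponential Delay of PGD-CSMA

### A. Crossing a bottleneck with parallel updates

Let $\Omega_\phi=\{\sigma\in\Omega:N_\phi(\sigma)>au\}$. These sets are disjoint, by Theorem 1(i) and $y<a$. A parallel update can change many links at once, so we must check that it is unlikely to jump over the bottleneck.

**Lemma 3.** *On the graph of Theorem 1, for stationary PGD-CSMA and every ordinary color $\phi$,*
$$
\mathbb P\big(\text{exactly one of }\sigma(0),\sigma(1)\text{ lies in }\Omega_\phi\big)\le2n2^{-u}. \tag{12}
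$$

*Proof.* Condition on the decision schedule $\mathbf m$ and on the restriction of $\sigma(0)$ to $V\setminus\mathbf m$, and write $\mathbb P'$ for the conditional law. Since $\mathbf m$ is an independent set, (1) shows that the states of its links are independent under $\mathbb P'$, with the same distributions that the update uses. So $\sigma(0)$ and $\sigma(1)$ are independent and identically distributed under $\mathbb P'$.

For each of them, $N_\phi$ is a constant plus a sum of independent Bernoulli variables, and so has a unimodal distribution. If a mode is at most $au$, then $\mathbb P'(N_\phi>au)\le n\,\mathbb P'(N_\phi=au)$. Otherwise $\mathbb P'(N_\phi\le au)\le n\,\mathbb P'(N_\phi=au)$. In either case the conditional probability of crossing is
$$
2\,\mathbb P'(N_\phi>au)\,\mathbb P'(N_\phi\le au)\le2n\,\mathbb P'(N_\phi=au).
$$
Take expectations and apply (4). ∎

### B. From bottlenecks to queues

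Give every link the arrival rate
$$
\nu=\ell^7/d .
$$
The average of the schedules $V_1,\dots,V_q$ is $\mathbf 1/q$. Hence
$$
\nu\mathbf 1\in\rho\Lambda^o\qquad\text{for every }\rho>\ell^7/K. \tag{13}
$$

**Lemma 4.** *On the graph of Theorem 1, let $\sigma(t)$ be a stationary process with marginal distribution (1), independent of the arrivals, that satisfies (12) for every ordinary color. If $u$ is large in terms of $\epsilon$ and $K$, then $\bar Q_v\ge e^{u/4}$ for all but at most $20n/\ell$ links. The same conclusion holds for PGD-CSMA from any initial distribution.*

*Proof.* Let $T=\lfloor2^{u/2}\rfloor$. Call a link *served* if it is active in at least $\nu T/2$ of the slots $1,\dots,T$. Let $\mathcal A$ be the event that, during these slots, the process neither enters nor leaves any $\Omega_\phi$ with $\phi$ ordinary. By (12), for large $u$,
$$
\mathbb P(\mathcal A^c)\le2qTn2^{-u}\le1/\ell .
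$$

Suppose that $\mathcal A$ occurs. Set aside the exceptional colors, and also the ordinary color $\phi$ with $\sigma(1)\in\Omega_\phi$ if there is one. These colors contain at most $du/\ell+Ku\le2du/\ell$ links.

In every slot, fewer than $\ell^6u$ of the remaining links are active. If the schedule lies in no $\Omega_\phi$, this follows from Theorem 1(ii). Otherwise it lies in $\Omega_\phi$ for a color that was set aside, and Theorem 1(i) applies. So at most $2\ell^6u/\nu=2du/\ell$ of the remaining links are served.

Allowing for $\mathcal A^c$, the expected number of served links is at most $5du/\ell\le10n/\ell$. Thus all but at most $20n/\ell$ links are served with probability less than $1/2$.

Let $v$ be such a link. The queue recursion gives, for every $t$,
$$
Q_v(t+T)\ge\Big[\sum_{j=t+1}^{t+T}\big(A_v(j)-\sigma_v(j)\big)\Big]_+ . \tag{14}
$$
By stationarity, the expectation of the right side does not depend on $t$. Take $t=0$ and restrict to the event that $v$ is not served. This event is independent of the arrivals, so the expectation is at least $\frac12(\nu T-\nu T/2)=\nu T/4$. For large $u$ this exceeds $e^{u/4}$.

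For PGD-CSMA from an arbitrary initial distribution, the law of $(\sigma(t+1),\dots,\sigma(t+T))$ converges to its stationary law. The right side of (14) is bounded, so the same estimate holds as $t\to\infty$. ∎

### C. Delay and mixing time of fixed-parameter PGD-CSMA

**Theorem 2.** *For every $\epsilon>0$ and every $\Delta\ge\Delta_0(\epsilon)$, there are a rate $\nu>0$ and graphs of maximum degree at most $\Delta$, with arbitrarily many links $n$, such that*
$$
\nu\mathbf 1\in\Delta^{-1/4+\epsilon}\Lambda^o
$$
*and the following hold for PGD-CSMA with every fixed fugacity vector and every decision-schedule distribution.*

*(a) At load $\nu\mathbf 1$, at least $(1-\epsilon)n$ links have $\bar Q_v\ge e^{n/(2\Delta)}$.*

*(b) If $s_v\ge\nu$ for all $v$, then $T_{mix}\ge e^{n/(2\Delta)}$.*

*Proof.* We may assume $\epsilon\le1/8$. Let $K$ be the largest integer for which the parameters (2) satisfy $2d\le\Delta$, and take the graphs of Theorem 1 with $\nu=\ell^7/d$. As $\Delta\to\infty$,
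$$
K=(1+o(1))(\Delta/2)^{1/(4+8\epsilon)},\qquad\text{where}\quad\frac1{4+8\epsilon}\ge\frac14-\frac\epsilon2 .
$$
For large $\Delta$ we therefore have $\ell^7/K<\Delta^{-1/4+\epsilon}$ and $20/\ell\le\epsilon$. The claim about the load follows from (13). Since $u\ge n/d\ge2n/\Delta$, part (a) follows from Lemmas 3 and 4.

For (b), note that the ordinary colors contain at least $du/2-du/\ell\ge du/4$ links. Under $\pi$, the expected number of these links that are active is at least $\nu du/4=\ell^7u/4$. By Theorem 1(i) and (ii), this number is at most $(K+y)u\le2Ku$ if the schedule lies in $\Omega_\phi$ for an ordinary $\phi$, and at most $\ell^6u$ otherwise. Hence
$$
\frac{\ell^7}{4}\le\ell^6+2K\sum_{\phi\text{ ordinary}}\pi(\Omega_\phi),
$$
and some ordinary color has $\pi(\Omega_\phi)\ge1/d$.

At least $du/4$ links lie outside this color, and fewer than $yu$ of them are active on $\Omega_\phi$. So $\ell^7u/4\le yu+du\,\pi(\Omega_\phi^c)$, which gives $\pi(\Omega_\phi^c)\ge1/d$.

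After $jT_{mix}$ slots, the variation distance from $\pi$ is at most $(2/e)^j$ from every initial state [15, Chapter 4]. Choose $j$, depending only on $d$, with $(2/e)^j\le1/(2d)$. For the stationary chain, Lemma 3 gives
$$
\frac1{2d^2}\le\mathbb P\big(\sigma(0)\in\Omega_\phi,\ \sigma(jT_{mix})\notin\Omega_\phi\big)\le jT_{mix}\cdot2n2^{-u}.
$$
For large $u$, it follows that $T_{mix}\ge e^{u/4}\ge e^{n/(2\Delta)}$. ∎

Combining Theorem 2(a) with [5] gives the following.

**Corollary 1.** *As $\Delta\to\infty$,*
$$
\Delta^{-1}\le\rho^*(\Delta)\le\Delta^{-1/4+o(1)} .
$$

**Remark 2.** These networks are easy to schedule once the coloring is known. Activating $V_1,\dots,V_q$ in turn serves each link once every $q$ slots, at utilization $\nu q=\ell^7/K<1$. The mean queue lengths are then bounded independently of $n$. Theorem 2 shows that knowing the coloring does not yield fixed fugacities with subexponential queues.

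## VI. Other Product-Form Schedulers

The update rule entered the queue bound only through Lemma 3. Since the bottleneck in (4) has width $au$, any rule that makes moderate changes in each slot is trapped in the same way.

**Theorem 3.** *Take the graphs and the load of Theorem 2. Let $\sigma(t)$ be a stationary process of feasible schedules, independent of the arrivals, whose marginal distribution is (1) for some fugacity vector. Suppose that consecutive schedules differ in at most $n/\Delta$ links. Then at least $(1-\epsilon)n$ links have $\bar Q_v\ge e^{n/(2\Delta)}$.*

*Proof.* We have $n/\Delta\le u/2\le au$. If exactly one of two consecutive schedules lies in $\Omega_\phi$, then that schedule has $au<N_\phi\le2au$. For an ordinary color, (4) bounds the probability of this by $2au2^{-u}\le2n2^{-u}$. So (12) holds and Lemma 4 applies. ∎

The process in Theorem 3 need not be reversible or Markov. The theorem covers single-site Metropolis rules, moves that swap an active link for a neighbor, and exact resampling of any block of at most $n/\Delta$ links, provided that they preserve (1).

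## VII. Conclusion

The fraction of the capacity region on which fixed-parameter PGD-CSMA can guarantee polynomial queues decays as a power of the maximum degree. A polynomial loss in $\Delta$, as in the bound of [5], therefore cannot be removed by sharper mixing estimates, by heterogeneous fugacities, or by a different distribution of decision schedules.

We have not determined the exponent. Our proof needs slightly more than $K^3$ colors to lose a factor of about $K$ in throughput, which gives $1/4$, while [5] shows that the exponent cannot exceed $1$. Our results also do not cover fugacities that keep changing with the queue lengths. It would be interesting to know whether the dynamic-parameter algorithm of [5] obeys a similar bound.

## Appendix: Proof of Lemma 1

*Property (i).* A violation yields sets $A\subseteq V^0_\phi$ and $B\subseteq V^0\setminus V^0_\phi$, with $|A|=au$ and $|B|=yu$, that have no edge between them. Each link of $B$ differs in type from at least $(a-1)u$ links of $A$. A fixed pair therefore has no edge with probability at most $e^{-(a-1)yu}$. There are at most $qK^{au}d^{yu}$ pairs. By (3) and $y=\ell+1$, the probability of a violation is at most
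$$
q\exp\big(u[a\ell+5\ell y-(a-1)y]\big)=q\exp\big(-u[\ell^3-(5\ell+1)(\ell+1)]\big),
$$
which tends to zero.

*Property (ii).* A violation yields an independent set of exactly $\ell^6u$ links, with at most $au$ of each color. Such a set contains at least
$$
\tfrac12\ell^6u(\ell^6u-au)\ge\ell^{12}u^2/4
$$
pairs of different colors, and each pair has mean edge count at least $1/(\ell^4u)$. A fixed set is therefore independent with probability at most $e^{-\ell^8u/4}$. There are at most $d^{\ell^6u}\le e^{5\ell^7u}$ sets, so the probability of a violation tends to zero.

*Sets of one type.* Let $W$ be a set of $m\ge\ell^6u$ links of one type. Before parallel edges are merged, the number of edges inside $W$ is Poisson with mean at most $\mu=m^2/(2\ell^4u)$. It is at least $2\mu$ with probability at most $e^{-\mu/3}\le e^{-m\ell^2/6}$. There are at most $Ke^{5\ell m}$ such sets of size $m$. Summing over $m$, we find that with high probability every such $W$ spans at most $|W|^2/(\ell^4u)$ edges.

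On this event, at least half of the links of $W$ have at most $4|W|/(\ell^4u)$ neighbors in $W$. Choose $k\le2au$ of these low-degree links one at a time, avoiding earlier choices and their neighbors. At any stage, the number of excluded links is at most
$$
2au\Big(1+\frac{4|W|}{\ell^4u}\Big)=2\ell^3u+\frac{8|W|}{\ell}\le\frac{|W|}{4}.
$$
At least $|W|/4$ choices remain at each stage, and each independent set is produced in at most $k!$ orders. ∎
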